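# Sharp Rates for the Worst-Case Excess Error of K-Level SLOPE under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted L-One Penalized Estimation (SLOPE) has few hyperparameters when its penalty sequence takes only $K$ values, and recent work of Bu, Klusowski, Rush and Wu suggests that $K=2$ gives up little. We determine how much mean squared error such a restriction can cost. For i.i.d. Gaussian designs with $n/p\to\delta$, let $\Gamma_K(\delta)$ be the largest gap, over signal priors and noise levels, between the limiting errors of the best $K$-level SLOPE and the best general SLOPE, as a fraction of the signal energy. We prove that $\Gamma_K(\delta)$ has order $K^{-2}$ for $\delta\ge1$, but order $K^{-1}$ for each fixed $\delta<1$. For $\delta<1/2$ we find the exact leading constant, which is determined by the Donoho–Tanner curve. The worst case over all $\delta$ bounded away from zero has order $K^{-2/3}$. The slow rates come from explicit priors for which, as the noise vanishes, the error tends to zero with $K+1$ levels but not with $K$. In particular, for small $\delta$, every 2-level SLOPE can miss 17% of the energy of a signal that 3-level SLOPE recovers.

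## 1. Introduction

Consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w,$$
with design $\mathbf X\in\mathbb R^{n\times p}$, unknown signal $\boldsymbol\beta$ and noise $\mathbf w$. Given $\lambda_1\ge\dots\ge\lambda_p\ge0$, SLOPE [2] estimates the signal by
$$\widehat{\boldsymbol\beta}\in\arg\min_{\mathbf b}\ \tfrac12\|\mathbf y-\mathbf X\mathbf b\|^2+\sum_{i=1}^p\lambda_i|b|_{(i)},$$
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. If the $\lambda_i$ take at most $K$ values, the estimator is called *$K$-level SLOPE*. The case $K=1$ is the LASSO.

### 1.1. Choosing the number of levels

Zhang and Bu [15] proposed $K$-level SLOPE and found empirically that two or three levels suffice. Bu, Klusowski, Rush and Wu [5] developed the asymptotic theory of 2-level SLOPE. In their fixed-prior experiments, its mean squared error (MSE) is close to that of the general SLOPE. We ask how much further levels can improve on this.

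Let $\mathrm{MSE}_K$ be the infimum of the limiting error $\operatorname{plim}\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/p$ over $K$-level penalties, and let $\mathrm{MSE}_\infty$ be the infimum over all penalties. In both cases the penalty may depend on the prior $\Pi$, the noise level $\sigma$ and $\delta=\lim n/p$. We study
$$\Gamma_K(\delta)=\sup_{\Pi,\ \sigma>0}\frac{\mathrm{MSE}_K-\mathrm{MSE}_\infty}{\mathbb E\Pi^2}.$$
The denominator is the error of the zero estimator, so $0\le\Gamma_K\le1$.

The two ends of this hierarchy have been studied. Hu and Lu [10] reduce the optimal design of the general SLOPE to convex programming. For bounded priors, two levels strictly improve any given LASSO [4, Theorem 3]. For signals without ties, the LASSO has the best phase transition in the SLOPE family [14].

Ties are also known to help. For example, $\ell_\infty$ minimization recovers sign vectors when $\delta>1/2$ [11], and penalties with kinks at the signal values are used for finite alphabets [12]. To our knowledge, the dependence of the worst-case gap on $K$ has not been determined. Scalar quantization [9] suggests the rate $K^{-2}$, which turns out to be wrong whenever $\delta<1$.

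### 1.2. Contributions and organization

All results assume an i.i.d. Gaussian design and take $n,p\to\infty$ first.

1. We express the optimal error of $K$-level SLOPE through the choice of $K-1$ points on a half-line (Lemmas 3.2 and 3.3).
2. We find the order of $\Gamma_K(\delta)$ for every fixed $\delta$, its exact constant for $\delta<1/2$, and its worst order over $\delta\ge\delta_0$ (Theorems 4.3 and 4.4).
3. For every $K$ and every $\delta<1$, we construct a prior that is recovered in the low-noise limit with $K+1$ levels but not with $K$ (Theorem 5.1).

| Sampling ratio | Worst-case excess error as $K\to\infty$ |
|---|---|
| fixed $\delta<1/2$ | $\sim\dfrac{\delta}{2\epsilon^*\log(2/\epsilon^*-1)}\,K^{-1}$ |
| fixed $\delta\in[1/2,1)$ | $\asymp K^{-1}$ |
| $\delta\ge1$ | $\asymp K^{-2}$ |
| worst $\delta\ge\delta_0$, for fixed $\delta_0\in(0,1)$ | $\asymp K^{-2/3}$ |

*Table 1. Summary of results. Here $\epsilon^*=\epsilon^*(\delta)$ is the Donoho–Tanner sparsity threshold.*

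Section 2 describes the asymptotic regime, and Section 3 derives the scalar problem. Section 4 treats the worst case over all priors, and Section 5 gives the example. Two proofs are deferred to the appendix.

## 2. The approximate message passing regime

We use the assumptions of [5], with positive noise and without requiring sparsity. The design, signal, noise and penalty are independent.

- **(A1)** The entries of $\mathbf X$ are i.i.d. $N(0,1/n)$.
- **(A2)** The entries of $\boldsymbol\beta$ are i.i.d. copies of $\Pi$, with $0<\mathbb E[\Pi^2\log(2+|\Pi|)]<\infty$.
- **(A3)** The entries of $\mathbf w$ are i.i.d. with second moment $\sigma^2\in(0,\infty)$.
- **(A4)** The $\lambda_i$ are sorted i.i.d. copies of $\Lambda\ge0$, with $0<\mathbb E\Lambda^2<\infty$. For $K$-level SLOPE, $\Lambda$ takes at most $K$ values.
- **(A5)** $n/p\to\delta\in(0,\infty)$.

Throughout, $Z$ is an independent standard normal variable with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Positive constants $c,C$ may change from line to line.

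### 2.1. State evolution

Let $\mathcal I$ be the set of odd, nondecreasing, 1-Lipschitz functions. For a penalty distribution $\Theta$, put $J_\Theta(U)=\int_0^1Q_\Theta Q_{|U|}$, where $Q$ denotes the quantile function. We use two known results; see [10, Proposition 1 and Theorem 1], [3], and their restatement in [5].

**Fact 2.1.** For square-integrable $Y$ and $\Theta$, the limiting scalar function $\eta_{Y,\Theta}$ of the SLOPE proximal operator minimizes $\frac12\mathbb E(Y-g(Y))^2+J_\Theta(g(Y))$ over $g\in\mathcal I$.

**Fact 2.2.** Under (A1)–(A5), there is a unique pair $(\tau,\Theta)$, with $\tau>0$ and $\Theta$ a positive multiple of $\Lambda$, such that $\pi=\Pi/\tau$ and $\eta=\eta_{\pi+Z,\Theta}$ satisfy
$$\mathbb E(\eta(\pi+Z)-\pi)^2=\delta\Big(1-\frac{\sigma^2}{\tau^2}\Big),\qquad \Lambda=\Theta\tau\Big(1-\frac{\mathbb E\eta'(\pi+Z)}\delta\Big).\tag{2.1}$$
The limiting MSE equals $\delta(\tau^2-\sigma^2)$.

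These quantities do not change when $\Pi$ is given an independent random sign. We therefore take all priors to be symmetric.

### 2.2. The Donoho–Tanner curve

Put
$$\psi(b)=\mathbb E(Z-b)_+=\phi(b)-b\bar\Phi(b),\qquad r(b)=\frac{\psi(b)}{\psi(-b)}.$$
Then $\psi(-b)=\psi(b)+b$ and $\int_0^\infty\psi=1/4$. On $[0,\infty)$ we have $\psi\le\bar\Phi=-\psi'$, so $(\log\psi)'\le-1$ and $(\log r)'\le-1$.

The Donoho–Tanner curve has the parametrization [7, 4]
$$\delta_{\rm DT}(a)=\frac{2\phi(a)}{a+2\psi(a)},\qquad \epsilon_{\rm DT}(a)=\frac{2\psi(a)}{a+2\psi(a)},\qquad a>0.$$
The function $\delta_{\rm DT}$ decreases strictly from 1 to 0. With $\epsilon=\epsilon_{\rm DT}(a)$, direct calculation gives $(1-\epsilon)\psi(a)=a\epsilon/2$ and
$$4\int_0^a\big[(1-\epsilon)\psi(b)-b\epsilon/2\big]\,db=1-\delta_{\rm DT}(a),\tag{2.2}$$
$$2(1-\epsilon)\mathbb E(Z-a)_+^2+\epsilon(1+a^2)=\delta_{\rm DT}(a).\tag{2.3}$$
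For $\delta<1$, define $a^*$ by $\delta_{\rm DT}(a^*)=\delta$, let $\epsilon^*=\epsilon^*(\delta)=\epsilon_{\rm DT}(a^*)$, and set
$$c^*(\delta)=\frac{\delta}{2\epsilon^*\log(1/r(a^*))}=\frac{\delta}{2\epsilon^*\log(2/\epsilon^*-1)}.$$

## 3. Explicit risk of the K-level limiting scalar function

Fix a symmetric, square-integrable $\pi\not\equiv0$. Let $f$ and $S$ be the density and survival function of $Y=\pi+Z$. Let $m(x)$ and $v(x)$ be the mean and variance of $\pi$ given $Y=x$. Then $f'(x)=(m(x)-x)f(x)$ and $m'=v>0$.

For $\eta\in\mathcal I$, call $A(x)=x-\eta(x)$ the *effective penalty*, and call
$$h_\eta(b)=\inf\{x\ge0:A(x)>b\}-b\in[0,\infty],\qquad b\ge0,$$
the *profile*. It is the output magnitude at which the effective penalty passes $b$. Profiles are nondecreasing. Conversely, each nondecreasing $h:[0,\infty)\to[0,\infty]$ agrees almost everywhere with a profile: take $A(x)=\mathrm{Leb}\{b:b+h(b)\le x\}$ for $x\ge0$.

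A *$K$-level rule* is an $\eta$ whose profile takes at most $K-1$ values in $(0,\infty)$, called its *heights*. Such a profile equals $0$ below $a_1$, equals $h_j$ on $(a_j,a_{j+1})$, and equals $\infty$ above $a_K$, for some $0\le a_1\le\dots\le a_K\le\infty$. The rule alternates between flat pieces and pieces of slope one.

**Lemma 3.1.** *If $\Theta$ takes at most $K$ values, then $\eta_{Y,\Theta}$ is a $K$-level rule. Conversely, every $K$-level rule with $0<a_1\le a_K<\infty$ equals $\eta_{Y,\Theta}$ for some $\Theta$ with values in $\{a_1,\dots,a_K\}$.*

This extends [5, Theorem 4.1] and is proved in the appendix.

Next define
$$\ell_b(z)=\int_0^zu\,\phi(b+u)\,du=\psi(b)-\phi(b+z)+b\bar\Phi(b+z).$$
This loss vanishes at zero and increases with $|z|$ on each side, with $\ell_b(\pm\infty)=\psi(\pm b)$. Put
$$N_b(x)=f(x)-bS(x),\qquad L_b(h)=\mathbb E\ell_b(h-\pi)=\psi(b)-N_b(b+h),$$
where $N_b(\infty)=0$. Let $F_K(\pi)$ be the infimum of $\mathbb E(\eta(Y)-\pi)^2$ over $K$-level rules, and let $F_\infty(\pi)$ be the infimum over $\mathcal I$. The identity and zero rules give $F_K(\pi)\le\min(1,\mathbb E\pi^2)$.

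The next lemma adapts the classical level-set decomposition of isotonic regression [1]. A related monotone projection of the score appears in [8].

**Lemma 3.2.** *For $\eta\in\mathcal I$, we have $\mathbb E(\eta(Y)-\pi)^2=4\int_0^\infty L_b(h_\eta(b))\,db$. Moreover,*
$$F_K(\pi)=\min_{\substack{H\subset(0,\infty)\\|H|\le K-1}}4\int_0^\infty\min_{h\in H\cup\{0,\infty\}}L_b(h)\,db,\qquad F_\infty(\pi)=4\int_0^\infty\min_{h\in[0,\infty]}L_b(h)\,db,\tag{3.1}$$
*and both are attained by rules. For $K\le\infty$, the map $s\mapsto F_K(s\pi)$ is continuous and nondecreasing on $(0,\infty)$.*

*Proof.* By Stein's identity, the risk is $1+\mathbb EA(Y)^2-2\mathbb EA'(Y)$. Changing variables to $b=A(x)$ gives
$$\mathbb EA(Y)^2=4\int_0^\infty b\,S(b+h_\eta(b))\,db,\qquad \mathbb EA'(Y)=2\int_0^\infty f(b+h_\eta(b))\,db.$$
This proves the first formula. For $h<h'\le\infty$,
$$\frac{L_b(h')-L_b(h)}{\phi(b)}=\int_{\mathbb R}u\,e^{-bu-u^2/2}\,\mathbb P(h-\pi<u<h'-\pi)\,du$$
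is strictly decreasing in $b$. Hence any selection of minimizers of $L_b$ over a fixed set is nondecreasing, and so defines a rule. This gives (3.1). The minimum over $H$ exists by compactness of $[0,\infty]^{K-1}$ and domination by $\psi$.

Monotonicity in $s$ follows by scaling the heights, since $\ell_b(sz)$ is nondecreasing in $s$. Continuity holds because $t\mapsto\eta(t+Z)-t$ is 1-Lipschitz for every $\eta\in\mathcal I$. ∎

**Lemma 3.3.** *For $K\le\infty$, let $\tau_K$ be the unique solution of $F_K(\Pi/\tau)=\delta(1-\sigma^2/\tau^2)$. Then $\mathrm{MSE}_K=\delta(\tau_K^2-\sigma^2)$.*

The proof, given in the appendix, checks that nearly optimal rules can satisfy the second equation of (2.1).

## 4. Excess error of K-level SLOPE over all priors

### 4.1. Main ingredients

The first ingredient shows that the quantization rate holds in the scalar problem.

**Lemma 4.1.** *For an absolute constant $C$, we have $F_K(\pi)-F_\infty(\pi)\le CK^{-2}\min(1,\mathbb E\pi^2)$.*

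State evolution can amplify this gap when the risk barely responds to a change in signal strength. To describe that situation, put $\kappa=K^{-1.1}$ and call $\pi$ *$K$-hard* if
$$F_K((1-\kappa)\pi)\ge F_\infty(\pi).$$
The second ingredient shows that hard priors have large energy.

**Lemma 4.2.**

*(a) For each $\delta'\in(0,1)$ there is $c>0$ such that, for all large $K$, every $K$-hard $\pi$ with $F_\infty(\pi)\ge\delta'$ satisfies*
$$\mathbb E\pi^2\ge c\max\{K^{2/3},\,K(1-F_\infty(\pi))\}.$$

*(b) Suppose that, along a sequence $K\to\infty$, the priors $\pi$ are $K$-hard and $F_\infty(\pi)\to\delta\in(0,1/2)$. Then $\liminf\mathbb E\pi^2/K\ge\delta/c^*(\delta)$.*

Both lemmas are proved in Section 4.3.

### 4.2. Main results

**Theorem 4.3.** *Assume (A1)–(A5).*

*(a) For fixed $\delta\in(0,1/2)$, we have $\lim_{K\to\infty}K\Gamma_K(\delta)=c^*(\delta)$.*

*(b) For fixed $\delta\in[1/2,1)$, we have $c^*(\delta)\le\liminf K\Gamma_K(\delta)\le\limsup K\Gamma_K(\delta)<\infty$.*

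*(c) For all $\delta\ge1$ and $K\ge1$, we have $cK^{-2}\le\Gamma_K(\delta)\le CK^{-2}$ with absolute constants.*

**Theorem 4.4.** *Assume (A1)–(A5) and fix $\delta_0\in(0,1)$. There is $C=C(\delta_0)$ such that*
$$\Gamma_K(\delta)\le C\min\Big\{K^{-2/3},\frac1{K(1-\delta)}\Big\}\qquad\text{for all }K\ge1,\ \delta\in[\delta_0,1).$$
*Moreover, $\sup_{\delta\ge\delta_0}\Gamma_K(\delta)\asymp K^{-2/3}$, and this order is attained along a sequence with $1-\delta\sim K^{-2/3}$.*

*Proof of Theorems 4.3 and 4.4.* The lower bounds for $\delta<1$ follow from Theorem 5.1 below.

*Upper bounds.* Fix $(\Pi,\sigma)$, and put $\pi_K=\Pi/\tau_K$ and $\vartheta=1-\tau_\infty^2/\tau_K^2\in[0,1)$. By Lemma 3.3, the normalized excess error is $\Gamma=\delta\vartheta/\mathbb E\pi_K^2$. The equations for $\tau_K$ and $\tau_\infty$ give
$$F_K(\pi_K)=(1-\vartheta)F_\infty(\Pi/\tau_\infty)+\vartheta\delta\ge(1-\vartheta)F_\infty(\pi_K)+\vartheta\delta.$$
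Lemma 4.1 therefore yields
$$\Gamma\cdot\Big(1-\frac{F_\infty(\pi_K)}\delta\Big)\le\frac{C}{K^2(1+\mathbb E\pi_K^2)}.\tag{4.1}$$
The best linear rule shows that $1-F_\infty(\pi_K)\ge1/(1+\mathbb E\pi_K^2)$. This proves the upper bound for $\delta\ge1$.

Now let $\delta<1$. We may assume $\Gamma\ge c_0/K$, where $c_0=c^*(\delta)$ for Theorem 4.3(a) and $c_0=1$ otherwise. We may also take $K$ large. By (4.1), $F_\infty(\pi_K)\ge\delta(1-O(1/K))$. Hence $\mathbb E\pi_K^2\ge\delta/2$, and $\vartheta\ge\Gamma/2\ge2\kappa$.

It follows that $(1-\kappa)\tau_K\ge\tau_\infty$. For $\pi=\pi_K/(1-\kappa)$, monotonicity then gives
$$\delta\big(1-O(1/K)\big)\le F_\infty(\pi)\le F_\infty(\Pi/\tau_\infty)\le F_K(\pi_K)\le\delta.$$
Thus $\pi$ is $K$-hard. Since $\Gamma\le(1-\kappa)^{-2}\delta/\mathbb E\pi^2$, Lemma 4.2 gives all remaining upper bounds.

*Lower bound for $\delta\ge1$.* Take $\Pi\sim N(0,1)$ and $\sigma=1$, so that $\tau_\infty^2,\tau_K^2\in[1,2]$. For $\tau^2\in[1,2]$, the posterior mean $m(x)=x/(1+\tau^2)$ lies in $\mathcal I$, so $F_\infty(\Pi/\tau)=1/(1+\tau^2)$.

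On $[0,1]$, a $K$-level rule has at most $2K$ pieces, each of slope 0 or 1. A piece of length $l$ contributes at least $l^3/108$ to $\int(\eta-m)^2$. Since $f\ge c$ there, $F_K-F_\infty\ge cK^{-2}$.

The function $t\mapsto\delta(1-1/t)-1/(1+t)$ is $(\delta+1)$-Lipschitz on $[1,2]$. It vanishes at $\tau_\infty^2$ and is at least $cK^{-2}$ at $\tau_K^2$. Hence $\delta(\tau_K^2-\tau_\infty^2)\ge cK^{-2}/2$. ∎

**Remark 4.5.** For the running example $\delta=0.3$ of [5], we have $\epsilon^*\approx0.087$, so $\Gamma_K(0.3)$ is about $0.56/K$ for large $K$. The slow rates require a high signal-to-noise ratio. Indeed, $1-F_\infty(\pi_K)/\delta\ge\sigma^2/\tau_\infty^2$, so (4.1) gives $\Gamma\le CK^{-2}\big(1+\mathbb E\Pi^2/(\delta\sigma^2)\big)$.

### 4.3. Proofs of the lemmas

For $b\ge0$, let $h(b)$ be the largest minimizer of $L_b$ on $[0,\infty]$. This function is nondecreasing and right-continuous. Write
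$$x_b=b+h(b),\qquad M(b)=N_b(x_b),\qquad T(b)=S(x_b),\qquad \mu=M(0)=\max f.$$
Then $0\le M\le\psi$, $T\le1/2$, and $1-F_\infty(\pi)=4\int_0^\infty M$. If $x_b=\infty$, then $M(b)=T(b)=0$.

**Lemma 4.6.** *Let $0\le b<b'$ with $x_b<\infty$.*

1. *$m(x_b)=h(b)$, $v(x_b)\le1$, and $M(b)=\int_b^\infty T$.*
2. *The ratio $f(x_b)/T(b)=b+M(b)/T(b)$ is nondecreasing in $b$ and at least $2\mu$.*
3. *$T(b+t)\le e^{-t^2/2}T(b)$ for $t\ge0$. Hence $M\le2T$ and $\int_b^\infty M\le\min\{T(b),2M(b)\}$.*
4. *$f(x_b+u)\ge f(x_b)e^{-bu-u^2/2}$ for all real $u$.*
5. *$L_{b'}(h(b))-L_{b'}(h(b'))\le(b'-b)(T(b)-T(b'))$.*
6. *$L_b(h(b)+d)-L_b(h(b))\le\frac12d^2e^{b|d|}f(x_b)$ for $d\ge-h(b)$.*
7. *Let $t=x_{b'}-x_b\le D<\infty$. Then $h(b')-h(b)\le t\,(v(x_b)+v(x_{b'}))$, provided that $t\le1$ or that both variances are below a positive constant depending only on $D$.*

*Proof.* (1) We have $N_b'(x)=(b-x+m(x))f(x)$, which is nonnegative on $[0,b]$. So $x_b$ maximizes $N_b$ on all of $[0,\infty]$, and $x_0$ maximizes $f$ on $\mathbb R$. The first- and second-order conditions give the first two claims. As a maximum of affine functions, $M$ is convex with subgradient $-T$, and $M(\infty)=0$.

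(2) Use $M(b)-M(b')\le(b'-b)T(b)$ and $T(b')\le T(b)$. At $b=0$ the ratio is $\mu/T(0)\ge2\mu$.

(3) Since $x_{b+t}\ge x_b+t$, we have $T'(b)\le-f(x_b)\le-bT(b)$ wherever the derivative exists. Integrate the derivative of the nonincreasing function $\log T$. The consequences follow from (1).

(4) The function $\log f(x)+x^2/2$ is convex, and $(\log f)'(x_b)=-b$.

(5) We have $L_b'(u)=(u-m(b+u))f(b+u)$. Since $m$ is increasing and $m(x_b)=h(b)$,
$$\operatorname{sign}(u-h(b))\,L_b'(u)\le|u-h(b)|\,f(b+u).\tag{4.2}$$
With $t=b'-b$, this gives $N_b(x_b+t)\ge M(b)-t[T(b)-S(x_b+t)]$. Equivalently, $N_{b'}(x_b+t)\ge M(b)-tT(b)$. Subtract this from $M(b')\le M(b)-tT(b')$.

(6) Maximality of $x_b$ gives $f(x)\le f(x_b)+b\int_x^{x_b}f$ for $x\ge0$. By Grönwall's inequality, $f(x)\le f(x_b)e^{b|x-x_b|}$. Now integrate (4.2).

(7) Let $P,P'$ be the posterior laws of $U=\pi-h(b)$ at $x_b,x_{b'}$, and put $d=h(b')-h(b)\le t$. Let $G(u)=\mathbb E_Pe^{uU}\ge1$, so that $dP'/dP=e^{tU}/G(t)$. Since $G'(0)=0$ and $G''$ is convex, $G'(t)\le\frac t2(G''(0)+G''(t))$. Dividing by $G(t)$ gives
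$$d\le\tfrac t2\big(v(x_b)+v(x_{b'})+d^2\big).$$
This proves the claim when $td\le1$, which includes the case $t\le1$.

Otherwise $1/D<d\le D$. If both variances are small, Chebyshev's inequality concentrates $P$ on $\{|U|\le d/3\}$ and $P'$ on the disjoint set $\{|U-d|\le d/3\}$. But $dP'/dP$ varies by a factor of at most $e^{2D^2}$ on their union. This is impossible once the variances are small enough in terms of $D$. ∎

*Proof of Lemma 4.1.* We may assume $K\ge3$; put $k=\lfloor(K-1)/2\rfloor$. By (3.1), it suffices to assign a point of $[0,\infty]$ to each $b$, using at most $2k$ heights, and to bound the integrated excess over $L_b(h(b))$.

Fix $b_0\ge0$ and put $t_j=j/(k-j)$ for $0\le j<k$. Then $t_{j+1}-t_j\le2(1+t_j)^2/k$. Assign $h(b_0+t_j)$ on $[b_0+t_j,b_0+t_{j+1})$, and assign $\infty$ from $b_0+k-1$ on. By Lemma 4.6(3) and (5), the excess on $[b_0,\infty)$ is at most
$$\frac4{k^2}\int_0^\infty(1+t)^4\,|dT(b_0+t)|+T(b_0+k-1)\le\frac{C\,T(b_0)}{k^2}.$$
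Taking $b_0=0$ proves the bound $CK^{-2}$.

For the bound involving $\mathbb E\pi^2$, note that
$$I:=\int_0^\infty mf=\mathbb E\big[\pi(\Phi(\pi)-\tfrac12)\big]\le\mathbb E\pi^2.$$
Take $b_0=\inf\{b:h(b)\ge1\}$. If it is finite, then $T(b_0)\le I$, because $m\ge1$ beyond $x_{b_0}$. For $b<b_0$, use the grid $u_i=(i/k)^2$.

If $h(b)<u_1$, assign $0$. The excess is at most $\int_0^{u_1}(mf)(b+u)\,du$, whose integral over $b$ is at most $I/k^2$.

For $i\ge1$, assign $u_{i+1}$ on the interval $[b_i,b_{i+1})$ where $u_i\le h(b)<u_{i+1}$. There $m(b+u)\ge u_i$ for $u\ge h(b)$. By (4.2), the integrated excess is at most
$$\frac{(u_{i+1}-u_i)^2}{u_i}\int_{b_i+u_i}^{b_{i+1}+u_{i+1}}mf.$$
The prefactor is at most $9/k^2$, and the ranges do not overlap. Summing proves the lemma. ∎

The next lemma is the main step toward Lemma 4.2. It shows that hardness forces the prior to be nearly atomic around the points $h(b)$. For $x_b<\infty$, put
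$$V(b)=f(x_b)v(x_b)=\mathbb E\big[(\pi-h(b))^2\phi(x_b-\pi)\big].$$

**Lemma 4.7.** *Fix $B,D>0$, and let $K$ be large in terms of $B$ and $D$. Let $\pi$ be $K$-hard with $\mu\ge K^{-0.4}$, and let $\xi\ge e^{-BK}$. Suppose every $D$-separated subset of $\{x_b:T(b)>\xi\}$ has at most $K-K^{0.99}$ points. Then*
$$\int_{\{T>\xi\}}V(b)\,db\le\xi.$$

*Proof.* Put $e_b(h)=\mathbb E\ell_b((1-\kappa)(h-\pi))-L_b(h(b))$. By hardness and (3.1),
$$\int_0^\infty e_b(\tilde h(b))\,db\ge0\tag{4.3}$$
for every measurable assignment $\tilde h$ with at most $K-1$ finite values. We will assign finite values only within distance 1 of $\{T>K^{-20}\xi\}$. There $b=O(\sqrt K)$ by Lemma 4.6(3). Put $\nu=K^{-0.56}$ and $\iota=\exp(-K^{1.05})$.

*Step 1: the gain from shrinking.* For $1-\kappa\le t\le1$, convexity gives $(b+tz)^2\le\kappa b^2+(b+z)^2$. Since $\kappa b^2=o(1)$,
$$\ell_b(z)-\ell_b((1-\kappa)z)=\int_{1-\kappa}^1tz^2\phi(b+tz)\,dt\ge\tfrac\kappa2z^2\phi(b+z).$$
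Suppose $|b-b_0|+|h-h(b_0)|\le3\nu$. When $|x_{b_0}-\pi|\le K^{0.55}$, we have $\phi(b+h-\pi)\ge\frac12\phi(x_{b_0}-\pi)$. Otherwise $(h-\pi)^2\phi(x_{b_0}-\pi)\le\iota$. Also $\mathbb E[(h-\pi)^2\phi(x_{b_0}-\pi)]\ge V(b_0)$, because $h(b_0)$ is the posterior mean. Therefore
$$e_b(h)\le L_b(h)-L_b(h(b))-\tfrac\kappa4V(b_0)+\iota.\tag{4.4}$$
Take $b_0=b$ and apply Lemma 4.6(6). Since $\nu^2=o(\kappa)$,
$$e_b(h)\le-\tfrac\kappa8V(b)+\iota\qquad\text{whenever }|h-h(b)|\le3\nu\sqrt{v(x_b)}.\tag{4.5}$$

*Step 2: the assignment.* Let $T^*$ be the larger of $\xi$ and $\sup\{T(b):x_b<\infty,\ v(x_b)>K^{-2}\}$, where an empty supremum is zero. Define
$$\mathcal B_1=\{T>T^*\},\qquad\mathcal B_2=\{K^{-20}T^*<T\le T^*\},\qquad\mathcal B_3=\{T\le K^{-20}T^*\}.$$
Using a maximal separated set, partition $\mathcal B_1$ into at most $K-K^{0.99}$ cells, on each of which $x_b$ varies by at most $2D$.

On $\mathcal B_2$, Lemma 4.6(2) and (4) show that $x_{b'}\ge x_b+\nu/2$ implies $T(b')\le(1-\mu\nu/2)T(b)$. So $\mathcal B_2$ splits into $O(K^{0.96}\log K)$ cells, on each of which $x_b$ varies by at most $\nu$. In total there are at most $K-2$ cells.

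In each cell, choose $b^*$ with $v(x_{b^*})$ at most twice its infimum over the cell, and assign $\tilde h=h(b^*)$. On $\mathcal B_1$ we have $v(x_b)\le K^{-2}$, so Lemma 4.6(7) gives $|\tilde h(b)-h(b)|\le6Dv(x_b)$. On $\mathcal B_2$ it gives $|\tilde h(b)-h(b)|\le3\nu v(x_b)$. In both cases (4.5) applies.

On $\mathcal B_3$ assign $\infty$, which costs $\int_{\mathcal B_3}M\le K^{-20}T^*$. The terms $\iota$ integrate to less than $K^{-20}T^*$. Thus (4.3) gives
$$\tfrac\kappa8\int_{\mathcal B_1}V\le2K^{-20}T^*.$$
This proves the lemma if $T^*=\xi$.

*Step 3: ruling out $T^*>\xi$.* In that case choose $b_0$ with $v(x_{b_0})>K^{-2}$ and $T^*/2\le T(b_0)\le T^*$. By Lemma 4.6(2), $V(b_0)\ge K^{-2.4}T^*$. Reassign the interval $[b_0,b_0+K^{-6}]$ to the single value $h(b_0)$. On this interval, (4.4) and Lemma 4.6(5) give
$$e_b(h(b_0))\le K^{-6}T^*-\tfrac14K^{-3.5}T^*+\iota\le-K^{-4}T^*.$$
The integral in (4.3) is now at most $-K^{-10}T^*+2K^{-20}T^*<0$, a contradiction. ∎

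*Proof of Lemma 4.2.* We first record how a small $V(b)$ is used. For $\Delta\ge b$, let
$$P_0=\mathbb P(|\pi-h(b)|<1/K),\qquad P_1=\mathbb P(1/K\le|\pi-h(b)|\le\Delta).$$
The definitions of $V$ and $f$ give
$$P_1\le\frac{K^2V(b)}{\phi(\Delta+b)},\qquad f(x_b)\le\Big(\phi(b)+\frac1K\Big)P_0+P_1+\phi(\Delta-b).\tag{4.6}$$

Soft thresholding at $a$ has risk at most $\min\{1+a^2,\ 2\mathbb E(Z-a)_+^2+t^2\}$ at the point $t$ [6]. By (2.3), the bound $F_\infty(\pi)\ge\delta'-o(1)$ therefore forces $\mathbb P(|\pi|\ge2/K)\ge\epsilon^*(\delta')-o(1)$. If in addition $h(b)<1/K$, $P_1=o(1)$ and $\Delta\to\infty$, then
$$\mathbb E\pi^2\ge\big(\epsilon^*(\delta')-o(1)\big)\Delta^2.\tag{4.7}$$

*Part (a).* Since $f\le\mu$, we have $1+\mathbb E\pi^2=\mathbb EY^2\ge1/(12\mu^2)$. By Lemma 4.6(3), $1-F_\infty(\pi)\le8\mu$. These facts settle the case $\mu<K^{-0.4}$. Otherwise it suffices to prove $\mathbb EY^2\ge cK\mu$, because $\max(K\mu,\mu^{-2})\ge K^{2/3}$.

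We have $M(\mu)\ge\mu/2$. Hence $q=T(\mu)\ge\mu/4$, and $\chi=\mu/q$ lies in $[2\mu,4]$. By Lemma 4.6(4),
$$x_{b'}\ge x_b+1\quad\Longrightarrow\quad T(b)-T(b')\ge c\,f(x_b)/(1+b).$$
For $b<\mu$ this drop is at least $c\mu$, so there are $O(K^{0.4})$ such steps. For $b\ge\mu$, Lemma 4.6(2) gives $f(x_b)\ge\max(b,\chi/2)T(b)$, so $T(b')\le(1-c\chi)T(b)$.

Thus Lemma 4.7 applies with $D=1$ and $\xi=e^{-c_1\chi K}$, for a small absolute $c_1$. Since $\chi K\ge K^{0.6}$, we have $\xi<q$. So some $b\le\mu$ has $V(b)\le\xi/\mu$.

Take $\Delta=\sqrt{c_1\chi K}$. Since $f(x_b)\ge\mu/2$, (4.6) gives $P_1=o(\mu)$ and $P_0\ge\mu/2$. By symmetry, the $1/K$-neighborhood of $-h(b)$ also has mass $P_0$, so it cannot lie inside the set defining $P_1$. Hence $h(b)<1/K$ or $h(b)\ge\Delta/3$.

In the first case, (4.7) gives $\mathbb E\pi^2\ge c\chi K\ge c\mu K$. In the second, $\mathbb EY^2\ge T(b)x_b^2\ge q\Delta^2/9=c_1\mu K/9$.

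*Part (b).* Fix $a\in(0,a^*)$ and $\theta\in(r(a),1)$. Constants may now depend on $a$, $\theta$ and $\delta$.

We first show that $M(a)\ge c$. Put $\rho_b=f(x_b)/\phi(b)$ and $q_b=T(b)-\rho_b\bar\Phi(b)$; both are zero if $x_b=\infty$. By Lemma 4.6(4), the function $f-\rho_b\phi(\cdot-h(b))$ is nonnegative, and $q_b$ is its integral beyond $x_b$. Using $S(h(b))\le1/2$ and $M(a)\ge N_a(a+h(b))$, we obtain
$$M(b)=\rho_b\psi(b)-bq_b,\qquad\rho_b+2q_b\le1,\qquad M(a)\ge\rho_b\psi(a)-aq_b\quad(b\le a).$$
Let $\epsilon=\epsilon_{\rm DT}(a)$. For $b\le a$, eliminating $q_b$ gives $\rho_b\le1-\epsilon+CM(a)$, and then
$$M(b)\le(1-\epsilon)\psi(b)-b\epsilon/2+CM(a).$$
By (2.2) and Lemma 4.6(3), $1-F_\infty(\pi)\le1-\delta_{\rm DT}(a)+CM(a)$. Since $\delta_{\rm DT}(a)>\delta$, we conclude that $\mu\ge M(a)\ge c$.

Next let $a\le b<b'$ with $x_b+D\le x_{b'}<\infty$. Applying Lemma 4.6(2) and (4) at both ends of this interval gives
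$$T(b)-T(b')\ge T(b)\,b\int_0^{D/2}e^{-bu-u^2/2}du+T(b')\,b'\int_0^{D/2}e^{b'u-u^2/2}du.$$
The coefficients increase with $b$ and $b'$; for the first, substitute $u\mapsto u/b$. We may therefore replace both by $a$. As $D\to\infty$, the resulting coefficients tend to $a\bar\Phi(a)/\phi(a)$ and $a\Phi(a)/\phi(a)$, and the bound on $T(b')/T(b)$ tends to $r(a)$.

Fix $D$ so that this bound is smaller than $\theta$. For $b<a$, each step of length $D$ lowers $T$ by a constant, because $f(x_b)\ge M(a)$. Hence Lemma 4.7 applies with $\xi=\theta^K$.

Finally, $M(b)\le\rho_b\psi(b)$ with $\rho_b\le1$, while $4\int M\to1-\delta>1/2$. So for some constant $B'$, the set $\{b\le B':\rho_b\ge1/2+c\}$ has measure at least $c$. On this set $T\ge\bar\Phi(B')/2>\xi$, so it contains a point with $V(b)\le C\theta^K$.

Take $\Delta=\sqrt{2K\log(1/\theta)}-B'-1$. Then (4.6) gives $P_1=o(1)$ and $P_0>1/2$. Symmetry forces $h(b)<1/K$, and (4.7) yields
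$$\liminf\mathbb E\pi^2/K\ge2\epsilon^*\log(1/\theta).$$
Let $\theta\downarrow r(a)$, and then let $a\uparrow a^*$. ∎

## 5. A fixed prior separating K levels from K+1

**Theorem 5.1.** *Assume (A1)–(A5). For every $K\ge1$ and $\delta\in(0,1)$, there are a bounded prior $\Pi$ with $0<\mathbb P(\Pi\ne0)<1$ and a number $\gamma_K(\delta)>0$ such that, as $\sigma\to0$,*
$$\mathrm{MSE}_{K+1}=O(\sigma^2),\qquad\liminf\mathrm{MSE}_K\ge\gamma_K(\delta)\,\mathbb E\Pi^2.$$
*In particular, $\Gamma_K(\delta)\ge\gamma_K(\delta)$. The priors can be chosen so that:*

*(a) for fixed $\delta$, $K\gamma_K(\delta)\to c^*(\delta)$ as $K\to\infty$;*

*(b) for fixed $K$, $\gamma_K(\delta)\to(1+\sqrt K)^{-2}$ as $\delta\to0$;*

*(c) $\gamma_K(\delta_K)\ge cK^{-2/3}$ along a sequence with $1-\delta_K\sim K^{-2/3}$.*

For $K=2$, the limit in (b) is $3-2\sqrt2>0.17$.

### 5.1. Construction

The prior sits almost on the Donoho–Tanner curve. Most of its nonzero mass is untied, and the rest lies on $K$ rare tied magnitudes. A $K$-level rule has only $K-1$ heights, so it must miss one of them. State evolution turns this small loss into a large error on the untied part.

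Fix $a>0$ and set
$$\epsilon=\epsilon_{\rm DT}(a),\qquad\zeta=\frac{(1-r(a))^2}{2K+a},\qquad b_j=a+\frac j{K^2}\quad(0\le j\le K).$$
Define $\omega_1,\dots,\omega_K$ by $\omega_{j+1}=r(b_j)\omega_j$ and $\sum_j\omega_j=\zeta\epsilon/2$. Put
$$g=\frac{\omega_Kr(b_K)}{27K^4},\qquad\Delta=a+3+\sqrt{2\log(6/g)-a^2},\qquad\Delta'=\Delta+\frac{\log(1/\zeta)}a.$$
Since $g\le r(a)\le e^{-a^2/2}$, we have $\Delta\ge a+4$. Let $\pi$ be symmetric with mass $1-\epsilon$ at zero, and let its positive part consist of

- the density $\frac\epsilon2ae^{-a(t-\Delta)}$ on $[\Delta,\Delta']$;
- the masses $\omega_j$ at $t_j=\Delta'+4j\Delta$, for $1\le j\le K$.

Finally, define
$$G_0(b)=\big[(1-\epsilon)\psi(b)-b\epsilon/2\big]_+,\qquad G_j(b)=\omega_j\psi(b)-b\sum_{i>j}\omega_i\quad(1\le j\le K),$$
and let $d=1-4\int_0^\infty\max_{0\le j\le K}G_j$. Note that $G_0=0$ on $[a,\infty)$.

**Lemma 5.2.** *We have $F_{K+1}(s\pi)\le d$ for every $s>0$, whereas $F_K(\pi)\ge d+2g$.*

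*Proof.* For the first claim, use $H=\{st_1,\dots,st_K\}$ in (3.1), together with $\ell_b(z)\le\psi(b)\mathbf 1_{z>0}+\psi(-b)\mathbf 1_{z<0}$.

For the second, cut $[0,\infty)$ at the points $t_j-2\Delta$ into intervals $I_0\ni0$ and $I_j\ni t_j$. We first bound $N_b(b+h)$ on each interval, for $b\le\Delta-3$.

*The intervals $I_j$, $j\ge1$.* Every support point other than $t_j$ is at distance at least $2\Delta$ from $h\in I_j$. The function $\psi(b)-\ell_b(z)$ is at most $\psi(b)$ everywhere, at most $\phi(\Delta)$ for $z\ge2\Delta$, and at most $-b+2\phi(\Delta)$ for $z\le-2\Delta$. Thus
$$N_b(b+h)\le G_j(b)+2\phi(\Delta).\tag{5.1}$$

*The interval $I_0$.* Put $x=b+h$, $u=\Phi(\Delta-x)$ and $y=\psi(b)/\psi(a)$, and let
$$W=\int_\Delta^\infty\mathbb P(\pi>t)\phi(x-t)\,dt\le\tfrac\epsilon2(1-u).$$
On $[\Delta,\Delta']$ the prior density equals $a\,\mathbb P(\pi>t)$, so it contributes at most $aW$ to $f(x)$. The positive atoms and the negative half of the prior contribute at most $\phi(\Delta)$. By integration by parts, the positive half contributes $\epsilon u/2+W$ to $S(x)$.

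The atom at zero contributes to $N_b(x)$ the amount
$$(1-\epsilon)\phi(b)\int_h^\infty ze^{-z^2/2}e^{-bz}dz\le(1-\epsilon)\psi(b)e^{-h^2/2},$$
because $e^{-bz}$ is nonincreasing. Using $(1-\epsilon)\psi(a)=a\epsilon/2$, we get
$$\begin{aligned}N_b(x)&\le\tfrac\epsilon2\big[aye^{-h^2/2}+(a-b)_+(1-u)-bu\big]+\phi(\Delta)\\&\le G_0(b)+\psi(a)\big[\min(y,1)e^{-h^2/2}-u\big]_++\phi(\Delta).\end{aligned}\tag{5.2}$$
The second line follows by treating $b\le a$, where $y\ge1$, and $b>a$ separately.

For $h\ge1$, the last bracket vanishes because $u\ge\Phi(3-h)\ge e^{-h^2/2}$. To check this, bound $\Phi(3-h)$ below by $\Phi(1)$, $1/2$ and $\phi(h-2)$ on $[1,2]$, $[2,3]$ and $[3,\infty)$, respectively.

For $h\le1$, we have $u\ge\Phi(\Delta-b-1)>1/2$. The bracket then vanishes if $b\ge a+1$, since $y\le e^{-1}$. Otherwise it is at most $\bar\Phi(\Delta-a-2)$.

*The total error.* For $b>\Delta-3$, use $N_b\le\psi(b)$. The errors in all these bounds integrate over $b$ to at most
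$$2\Delta\phi(\Delta)+(a+1)\psi(a)\bar\Phi(\Delta-a-2)+\psi(\Delta-3)\le3e^{-a^2/2-(\Delta-a-3)^2/2}=\frac g2.$$
Here we used $(a+1)\psi(a)\le2\phi(a)$, and bounded the first and third terms by $e^{-(\Delta-3)^2/2}$.

A set of at most $K-1$ heights misses some $I_j$ with $j\ge1$. By (3.1), (5.1) and (5.2), for some such $j$,
$$F_K(\pi)\ge1-4\int_0^\infty\max_{i\ne j}G_i-2g.\tag{5.3}$$

*The cost of the missing atom.* For $1\le i<K$,
$$G_i(b)-G_{i+1}(b)=\omega_i\psi(-b)\big(r(b)-r(b_i)\big).$$
Also $G_K(b)-G_0(b)=\omega_K\psi(-b)r(b)$ for $b\ge a$. On the middle third of $[b_{j-1},b_j]$, the sequence $G_1,\dots,G_K,G_0$ therefore rises to $G_j$ and then falls.

Since $\psi(-b)>1/3$ and $|r'|\ge r$, each step has size at least $\omega_Kr(b_K)/(9K^2)$. The middle third has length $1/(3K^2)$. So removing $G_j$ lowers $\int\max_iG_i$ by at least $g$, and (5.3) gives $F_K(\pi)\ge d+2g$. ∎

### 5.2. Proof of Theorem 5.1

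Take $\Pi=\pi$ and $\delta=d+g$. Lemmas 3.3 and 5.2 give $\tau_{K+1}^2\le\delta\sigma^2/g$ and $\tau_K>1$. This proves the two error bounds, with $\gamma_K(\delta)=\delta/\mathbb E\pi^2$.

We have $G_0\le\max_jG_j\le G_0+\omega_1\psi$ and $g\le\omega_1$. So (2.2) gives
$$|\delta-\delta_{\rm DT}(a)|\le\zeta\epsilon/2\le\zeta\,\delta_{\rm DT}(a)/2.\tag{5.4}$$
The value $d+g$ is continuous in $a$. By (5.4), it tends to 1 as $a\to0$ and to 0 as $a\to\infty$. Hence every $\delta\in(0,1)$ occurs.

It remains to estimate $\mathbb E\pi^2$. Since $\omega_{j+1}\le r(a)\omega_j$, comparison with a geometric law gives $\sum_jj^2\omega_j\le\epsilon/(2K+a)$. By Minkowski's inequality,
$$\Delta\le\sqrt{\mathbb E\pi^2/\epsilon}\le\Delta\Big(1+\frac6{\sqrt{2K+a}}\Big)+\frac{\sqrt2}a.$$
Moreover,
$$g=\frac{\omega_1}{27K^4}\prod_{j=1}^Kr(b_j),\qquad(1-r(a))\frac{\zeta\epsilon}2\le\omega_1\le\frac{\zeta\epsilon}2.$$

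(a) For fixed $\delta$, (5.4) gives $a\to a^*$. Then $\Delta^2\sim2K\log(1/r(a^*))$ and $\mathbb E\pi^2\sim\epsilon^*\Delta^2$, as required.

(b) For fixed $K$ and $\delta\to0$, we have $a\to\infty$ and $2\log(1/g)\sim(K+1)a^2$. Thus $\Delta\sim(1+\sqrt K)a$, while $\delta/\epsilon\sim\phi(a)/\psi(a)\sim a^2$.

(c) Take $a=K^{-1/3}$. Then $1-\delta_{\rm DT}(a)\sim a^2$ and $\zeta\asymp a^2/K$, so $1-\delta\sim K^{-2/3}$. Also $\log(1/g)=O(Ka+\log K)$, and hence $\mathbb E\pi^2=O(K^{2/3})$. ∎

## 6. Discussion

When $\delta\ge1$, or when the signal-to-noise ratio is bounded, $K$-level SLOPE approaches the general SLOPE at the quantization rate. This supports the use of few levels advocated in [5, 15]. When $\delta<1$ and the noise is small, no fixed number of levels is always enough for recovery, and the worst-case error decays more slowly.

The examples are delicate. Each is matched closely to $\delta$, and its tied values are rare, so the separation may require very large $p$. They do not conflict with the experiments of [5] or with its results on false discoveries.

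Two questions remain open. We have not found the leading constant for $1/2\le\delta<1$, and the constant in Theorem 4.4 has not been shown to stay bounded as $\delta_0\to0$.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Let $\Theta$ take the values $a_1<\dots<a_K$, reducing $K$ if necessary. The variational formula for tail integrals of quantiles [13] gives
$$J_\Theta(U)=a_1\mathbb E|U|+\sum_{j<K}(a_{j+1}-a_j)\min_{h\ge0}\big\{\mathbb P(\Theta>a_j)\,h+\mathbb E(|U|-h)_+\big\}.$$
Let $h_1\le\dots\le h_{K-1}$ be the minimizers for $U=\eta_{Y,\Theta}(Y)$; they are quantiles of $|U|$. By Fact 2.1, $\eta_{Y,\Theta}$ also minimizes $\mathbb E[\frac12(Y-g(Y))^2+R(g(Y))]$ over $\mathcal I$, where
$$R(t)=a_1|t|+\sum_{j<K}(a_{j+1}-a_j)(|t|-h_j)_+.$$
It is therefore the proximal map of $R$, which is a $K$-level rule.

Conversely, let $\eta$ be a $K$-level rule with finite positive levels. Set $\Theta=a_1$ when $\eta(Y)=0$. Otherwise obtain $\Theta$ by rounding $|A(Y)|$ at random to a neighboring level, preserving its conditional mean. Then $\Theta$ and $|\eta(Y)|$ are comonotone. For every $g\in\mathcal I$, the rearrangement inequality gives
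$$J_\Theta(g(Y))\ge\mathbb E[\Theta|g(Y)|]\ge\mathbb E[A(Y)g(Y)],$$
with equality throughout for $g=\eta$. Since $\eta$ uniquely minimizes $\mathbb E[\frac12(Y-g(Y))^2+A(Y)g(Y)]$, it equals $\eta_{Y,\Theta}$. ∎

### A.2. Proof of Lemma 3.3

The left side of the equation for $\tau_K$ is continuous, nonincreasing in $\tau$, and tends to zero. The right side increases strictly from $-\infty$ to $\delta$. So $\tau_K$ exists and is unique.

By Fact 2.2 and Lemma 3.1, any admissible penalty has $F_K(\Pi/\tau)\le\delta(1-\sigma^2/\tau^2)$. Hence $\tau\ge\tau_K$, which proves the lower bound on $\mathrm{MSE}_K$.

For the upper bound, first let $K<\infty$. Let $\eta$ be an optimal $K$-level rule for $\pi=\Pi/\tau_K$, with redundant parameters removed. By Stein's identity,
$$F_K(\pi)-\mathbb E\eta'(Y)=2\int_0^\infty A\,(m-\eta)f.$$
Each linear piece of $\eta$ contributes a nonnegative amount.

- Where $\eta=0$, this follows from $m\ge0$.
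- On a flat piece of height $h_j>0$, stationarity in $h_j$ gives $\int(m-h_j)f=0$ over the piece. Both $A$ and $m$ increase there, so Chebyshev's association inequality applies.
- On a piece of slope one, $A$ equals a constant $a_j$. If $a_j>0$, stationarity in $a_j$ gives $\int(m-\eta)f=0$ over the piece. If $a_j=0$, the contribution is zero.

Thus $\mathbb E\eta'(Y)\le F_K(\pi)<\delta$.

Approximate $\eta$ by rules with the same heights and with finite positive levels. For each approximation, multiply its heights by $\tau_K/\tau$ and apply it to the prior $\Pi/\tau$. The resulting risk is continuous and, by Lemma 3.2, nonincreasing in $\tau$. So for close approximations, the first equation of (2.1) has a solution $\tau$, and these solutions tend to $\tau_K$.

By dominated convergence in $\mathbb E\eta'(Y)=\mathbb E[Z\eta(Y)]$, the inequality $\mathbb E\eta'<\delta$ persists. Lemma 3.1 supplies $\Theta$, and the second equation of (2.1) then defines a positive $K$-level $\Lambda$. By uniqueness in Fact 2.2, its error is $\delta(\tau^2-\sigma^2)$. This proves the upper bound for finite $K$.

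Finally, Lemma 4.1, whose proof does not use the present lemma, gives $\tau_K\to\tau_\infty$. Since $\mathrm{MSE}_\infty\le\mathrm{MSE}_K$ for every $K$, the case $K=\infty$ follows. ∎
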